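\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{An Exact Threshold for Alternating Training of the Two-Loss Scheme in Convex Mean Field Control with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an algorithm of Fouque and Zhang in which recurrent networks for the adjoint process, and for its conditional expectation one delay ahead, are trained on two different losses. We take linear dynamics with additive noise and control term $\alpha_t-\rho\alpha_{t-\tau}$, $\rho\ge0$, a quadratic control cost and smooth convex state costs. Expectations are exact, and the losses are minimized in turn over all square-integrable functions of the past noise, with relaxation $\eta\in(0,1]$. If the time step $h$ tends to zero before the number of rounds tends to infinity, the controls converge for every such model on $[0,T]$ if and only if $\eta\le1+\lambda_{\min}\big((\rho^{|i-j|})_{i,j\le n}\big)$, where $n=\lceil T/\tau\rceil$. The two limits cannot be exchanged in general. When $\rho\cos\frac{\pi}{n+1}>1$, there is a model in which simultaneous gradient descent, for smooth networks with time-dependent output biases, is linearly unstable at the solution for all learning rates. We also prove that dependence on the noise path removes the known bias of the one-step Euler loss: for every $\rho$, minimizing a suitable combination of the two losses gives mean square error $O(h\log(1/h))$.
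\end{abstract}

\section{Introduction}

Delay in the control is a natural way to model the repayment of a loan, as in the interbank game of \cite{CFMS}. The maximum principle for such problems \cite{CW} leads to anticipated backward equations \cite{PY}: the control depends on the adjoint process $Y_t$ and on $\E[Y_{t+\tau}|\F_t]$. For mean field control, Fouque and Zhang \cite[Algorithm 2]{FZ} represent these two processes by recurrent networks fed with the Brownian increments. The first network is trained on the one-step residual $L_1$ of the backward equation. The second is trained on a regression loss $L_2$, whose labels are produced by the first. Each network therefore moves the target of the other, and there is no common objective that training decreases. The method is supported in \cite{FZ} by experiments on a linear-quadratic model. We ask when this training converges.

Recurrent networks for delayed control are tested further in \cite{HH}. The convergence theory we know for coupled forward-backward equations concerns systems without anticipation. The Markovian iteration of \cite{BZ} and the deep solvers of \cite{HL,CLX} are analyzed under weak coupling or related restrictions. For monotone McKean-Vlasov systems, \cite{RSZ} bounds the error by accumulated residuals, extending \cite{BS}; its authors point out the lack of sharp convergence criteria for Picard iterations. Picard iterations are combined with learned conditional expectations in \cite{ASJ}. The loss $L_1$ is a one-step loss of the type introduced in \cite{Raissi}. Park and Tu \cite{PT} showed that, for smooth functions of the current state, this loss has a bias that persists as the time step $h$ goes to zero. The remedies in \cite{NR,PT} change the loss.

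In this paper, we keep the two losses as they are. We consider linear dynamics with additive noise in which $\rho$ units are repaid for each unit borrowed, with a quadratic control cost and smooth convex state costs. We work with exact expectations and with networks of unlimited capacity. Our main result concerns the regime in which $L_1$ is minimized between successive regression steps of size $\eta\in(0,1]$. Put $n=\lceil T/\tau\rceil$ and
\begin{equation}\label{etastar}
\eta^*=1+\lambda_{\min}\big((\rho^{|i-j|})_{1\le i,j\le n}\big).
\end{equation}
In the limit $h\to0$, the rounds converge for all models if and only if $\eta\le\eta^*$, and they then converge geometrically (Theorems \ref{conv} and \ref{div}). No smallness of the costs or of the horizon is required. There are three regimes:
\begin{itemize}[noitemsep]
\item if $\rho\le1$, every $\eta$ works;
\item if $1<\rho<1/\cos\frac{\pi}{n+1}$, exactly the steps $\eta\le\eta^*$ work, and $0<\eta^*<1$;
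\item if $\rho\ge1/\cos\frac{\pi}{n+1}$, no step works for all models.
\end{itemize}
The interest-free loans of \cite{FZ} have $\rho=1$, the endpoint of the first regime. For the values $T=10$, $\tau=4$ used there, the criterion is $\eta+\rho^2\le2$. In the interior of the third regime, there is also a model in which simultaneous gradient steps are unstable for all learning rates, for smooth networks with time-dependent output biases (Theorem \ref{gd}).

Sufficiency comes from a quantity that the algorithm never computes: under the criterion, an exact round decreases the Fenchel dual of the control problem. For quadratic costs, the mechanism is the classical Householder-John criterion for matrix splittings; see \cite{OP}. To apply it to the actual losses, we must overcome the bias found in \cite{PT}. We show that a network with memory can store each discretization error and release it gradually over the remaining steps. This lowers the attainable value of $L_1$ to $O(h^2\log(1/h))$, which is enough for consistency (Theorem \ref{cons}). A trace of the bias survives: at fixed $h$, the rounds can diverge even when $\eta\le\eta^*$ (Theorem \ref{late}). We do not treat sampling error or finite width, and we do not prove convergence of simultaneous gradient descent in the first two regimes.

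Section \ref{form} sets up the model and the algorithm. Section \ref{seccons} proves that the losses are consistent. Section \ref{secconv} proves convergence under the criterion, and Section \ref{secdiv} contains the negative results.

\section{Formulation of the Problem and of the Algorithm}\label{form}

Fix $0<\tau<T$ with $T/\tau$ rational, and $\rho\ge0$. Let $W$ be a $d$-dimensional Brownian motion with filtration $(\F_t)$. A square-integrable progressive control $\alpha$, equal to zero at negative times, drives the $\R^d$-valued state
\[
dX_t=\big(a(t)X_t+\bar a(t)\E X_t+\alpha_t-\rho\alpha_{t-\tau}\big)dt+\sigma\,dW_t,\qquad X_0=x_0,
\]
where $\sigma>0$. With $\mu_t=\mathcal L(X_t)$, the cost is
\[
J(\alpha)=\E\Big[\int_0^T\big(\tfrac12|\alpha_t|^2+f(X_t,\mu_t)\big)dt+g(X_T,\mu_T)\Big].
\]
Write $F(\xi)=\E f(\xi,\mathcal L(\xi))$, $G(\xi)=\E g(\xi,\mathcal L(\xi))$ and $A(t)\xi=a(t)\xi+\bar a(t)\E\xi$ for $\xi\in L^2$. A \emph{model} is a choice of $(d,x_0,\sigma,a,\bar a,f,g)$ satisfying the following assumptions.
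\begin{enumerate}[label=(H2.\arabic*),noitemsep,leftmargin=*]
\item The functions $a,\bar a$ are real valued and Lipschitz.
\item $F$ and $G$ are convex and Fr\'echet differentiable on $L^2$, with $\nabla F(\xi)=f_1(\xi,\mathcal L(\xi))$ and $\nabla G(\xi)=g_1(\xi,\mathcal L(\xi))$, where $f_1,g_1$ are Lipschitz on $\R^d\times\mathcal P_2(\R^d)$.
\item The matrices $\partial_xf_1,\partial_xg_1$ exist, are symmetric and nonnegative, and are Lipschitz in $x$ uniformly in $\mu$.
\end{enumerate}
We refer to \cite{CD} for this calculus. The numerical example of \cite{FZ} is a model, with $a=\bar a=0$ and $f,g$ proportional to $|x-m|^2$, where $m$ is the mean of $\mu$.

The functional $J$ is differentiable and strongly convex. Its minimizer $\alpha^*$, with state $X^*$, is characterized by the first order condition
\begin{equation}\label{smp}
\begin{gathered}
\alpha^*_t=-Y^*_t+\rho\,\E[Y^*_{t+\tau}|\F_t]\one_{t<T-\tau},\qquad Y_t^*=\E[\Lambda_t|\F_t],\\
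\Lambda_t=\nabla G(X^*_T)+\int_t^T\big(A(s)Y^*_s+\nabla F(X^*_s)\big)ds .
\end{gathered}
\end{equation}

\subsection{The Two Losses}

Let $h=T/N=\tau/D$, $t_i=ih$, $a_i=a(t_i)$, $A_i=A(t_i)$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Let $\G_i=\sigma(\Delta W_j:j<i)$ and $\E_i=\E[\,\cdot\,|\G_i]$. We write $|\cdot|_2$ for the norm of $L^2(\Omega)$. Let $\HH$ be the space of sequences $(u_i)_{0\le i<N}$ with $u_i\in L^2(\G_i;\R^d)$, with inner product $h\sum_i\E[u_i\cdot v_i]$. We identify these sequences with step processes, so that $\|\cdot\|$ is the norm of $L^2([0,T]\times\Omega)$. Define
\[
(Su)_i=u_{i-D}\one_{i\ge D},\qquad (S^*u)_i=\E_i[u_{i+D}]\one_{i<N-D},\qquad B=I-\rho S,
\]
and let $\HH_0$ be the subspace of sequences that vanish for $i\ge N-D$. Constants $C$ depend only on the model and on $T,\tau,\rho,\eta$. The step $h$ is always small enough in terms of these data.

The networks output adapted square-integrable sequences $(Y_i)_{i\le N}$, $(Z_i)_{i<N}$ and $U\in\HH_0$. They determine the control $\alpha=-Y+\rho U$, the state and the labels:
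\begin{align}
X_{i+1}&=X_i+h\big(A_iX_i+(B\alpha)_i\big)+\sigma\Delta W_i,\qquad X_0=x_0,\label{euler}\\
\tilde Y_{i+1}&=Y_i-h\big(A_iY_i+\nabla F(X_i)\big)+Z_i\Delta W_i.\notag
\end{align}
With $R_i=Y_{i+1}-\tilde Y_{i+1}$ for $i<N$ and $R_N=\nabla G(X_N)-Y_N$, the losses are
\[
L_1(Y,Z;U)=\sum_{i=0}^N|R_i|_2^2,\qquad L_2=\sum_{i<N-D}|U_i-\tilde Y_{i+D}|_2^2 .
\]
These are the losses of \cite{FZ} with expectations in place of sample means. We omit the index $i=N-D$ in $L_2$, since that loan is not repaid in \eqref{euler}. The labels are held fixed during regression. Thus $L_2$ is minimized at $S^*\tilde Y$ and exceeds its minimum by $\|U-S^*\tilde Y\|^2/h$.

Start from $U^0=0$. Round $k$ produces $(Y^k,Z^k)$, the control $\alpha^k=-Y^k+\rho U^k$, labels $\tilde Y^k$ and a regression $\hat U^k\in\HH_0$, and then sets
\begin{equation}\label{update}
U^{k+1}=(1-\eta)U^k+\eta\hat U^k .
\end{equation}
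If $\hat U^k=S^*\tilde Y^k$, this is a gradient step of size $\eta$ for $hL_2/2$ in $\HH_0$. The sequence of rounds is an \emph{$\eps$-run} if, for every $k$,
\[
L_1(Y^k,Z^k;U^k)\le\inf_{Y,Z}L_1(Y,Z;U^k)+\eps h,\qquad \|\hat U^k-S^*\tilde Y^k\|^2\le\eps .
\]
The infimum is over all adapted square-integrable sequences.

\subsection{The Discrete Control Problem}

For $u\in\HH$, let $X^u$ solve \eqref{euler} with $u$ in place of $B\alpha$, and put $\Phi(u)=h\sum_{i<N}F(X^u_i)+G(X^u_N)$. This functional is convex. Summation by parts shows that $P=\nabla\Phi(u)$, extended by $P_N=\nabla G(X^u_N)$, solves
\begin{equation}\label{adj}
P_i=\E_i[P_{i+1}+hH_{i+1}],\qquad H_i=A_iP_i+\nabla F(X_i^u)\ \ (i<N),\qquad H_N=0 .
\end{equation}
By Gronwall's lemma, $\max_i|X_i^u-X_i^{u'}|_2\le C\|u-u'\|$, and $\nabla\Phi$ is Lipschitz with a constant $L>0$ independent of $h$. Moreover,
\begin{equation}\label{bounds}
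\max_i\big(|X_i^u|_2^2+|P_i|_2^2+|H_i|_2^2\big)+\sum_{i<N}|H_{i+1}-H_i|_2^2\le C(1+\|u\|^2).
\end{equation}
The bound on the last sum follows by splitting $X^u$ and $P$ into a martingale and a drift.

The functional $J_h(\alpha)=\frac12\|\alpha\|^2+\Phi(B\alpha)$ is $1$-strongly convex. Its minimizer satisfies $\|\alpha^h\|\le\|\nabla J_h(0)\|\le C$ and
\[
\alpha^h=-B^*P^h,\qquad P^h=\nabla\Phi(B\alpha^h).
\]
We put $U^h=S^*P^h$.

Let $S_n$ be the $n\times n$ lower shift matrix and $B_n=I-\rho S_n$. Grouping indices modulo $D$ shows that $B$ acts, path by path, as a direct sum of matrices $B_{n'}$ with $n'\le n$. The least eigenvalue of $B_n+B_n^\top$ is $2-2\rho\cos\frac\pi{n+1}$. Hence $\sum_iu_i\cdot(Bu)_i\ge0$ on every path whenever
\begin{equation}\label{mono}
\rho\cos\tfrac{\pi}{n+1}\le1 .
\end{equation}

Assume \eqref{mono}. For each $U\in\HH$, the \emph{frozen equation}
\begin{equation}\label{frozen}
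P=\nabla\Phi\big(B(-P+\rho U)\big)
\end{equation}
then has a unique solution $P=\Y(U)$. Indeed, it reads $\rho BU\in\partial\Phi^*(P)+BP$, where the conjugate $\Phi^*$ is $1/L$-strongly convex. The operator $\partial\Phi^*+B$ is maximal monotone and strongly monotone, hence has a single-valued inverse defined everywhere \cite{BC}. Strong monotonicity also gives
\begin{equation}\label{stab}
\|P'-\Y(U)\|\le L\|u-B(-P'+\rho U)\|\qquad\text{whenever }P'=\nabla\Phi(u).
\end{equation}
In particular, $\Y$ is Lipschitz uniformly in $h$. Note that $\Y(U^h)=P^h$.

\section{Consistency of the Losses for Networks with Memory}\label{seccons}

The two losses are combined with the weights
\[
\mathcal E(Y,Z,U)=h^{-1}L_1(Y,Z;U)+\|U-S^*\tilde Y\|^2 .
\]
The second term is $h$ times the excess of $L_2$ over its minimum.

\begin{Theorem}\label{cons}
Under (H2.1)--(H2.3), for every $\rho\ge0$:
\begin{enumerate}[label=(\roman*),noitemsep]
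\item every $(Y,Z,U)$ satisfies $\|\alpha-\alpha^*\|^2\le C(\mathcal E(Y,Z,U)+h)$;
\item $\inf\mathcal E\le Ch\log(1/h)$.
\end{enumerate}
Hence any triple with $\mathcal E\le\inf\mathcal E+h$ satisfies $\|\alpha-\alpha^*\|^2\le Ch\log(1/h)$.
\end{Theorem}

When $\rho=0$, we may take $U=S^*\tilde Y$, and the theorem concerns the one-step loss $L_1$ alone. Part (i) is an a posteriori estimate in the spirit of \cite{BS,RSZ}; it rests on the next two lemmas. Memory enters in part (ii).

\begin{Lemma}\label{disc}
We have $\|\alpha^h-\alpha^*\|^2\le Ch$.
\end{Lemma}

\begin{proof}
For functions of the increments, conditioning on $\G_i$ and on $\F_{t_i}$ agree. So $\alpha^h$ also minimizes $J_h$ among $(\F_{t_i})$-adapted sequences, and we work in that larger space.

The process $\Lambda$ in \eqref{smp} is Lipschitz in $L^2$. Therefore, on each of $[0,T-\tau)$ and $[T-\tau,T]$, the process $\alpha^*$ is a square-integrable martingale plus an $L^2$-Lipschitz process. The same holds for $Y^*$ on $[0,T]$. It follows that $\check\alpha_i=\alpha^*_{t_i}$ satisfies $\|\check\alpha-\alpha^*\|^2\le Ch$.

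Gronwall's lemma gives $|X_i^{B\check\alpha}-X^*_t|_2\le C\sqrt h$ for $|t-t_i|\le h$. Comparing \eqref{adj} with \eqref{smp}, it then gives $|\check P_i-Y^*_{t_i}|_2\le C\sqrt h$ for $\check P=\nabla\Phi(B\check\alpha)$. By \eqref{smp}, $\nabla J_h(\check\alpha)=B^*\big(\check P-(Y^*_{t_i})_i\big)$. Strong convexity yields $\|\check\alpha-\alpha^h\|\le\|\nabla J_h(\check\alpha)\|\le C\sqrt h$.
\end{proof}

\begin{Lemma}\label{resid}
For any $(Y,Z,U)$, the process $P=\nabla\Phi(B\alpha)$ satisfies
\[
\|Y-P\|+\|S^*(\tilde Y-P)\|\le C\big(\sqrt{L_1/h}+h(1+\|\alpha\|)\big).
\]
\end{Lemma}

\begin{proof}
We have $Y_i=\E_i[Y_{i+1}-R_i]+h(A_iY_i+\nabla F(X_i))$. Iterating this identity and \eqref{adj}, we get
\[
Y_i-P_i=hH_i+\E_i\Big[h\sum_{j=i}^{N-1}A_j(Y_j-P_j)-\sum_{j=i}^NR_j\Big].
\]
Since $\sum_j|R_j|_2\le\sqrt{(N+1)L_1}$, Gronwall's lemma and \eqref{bounds} bound $Y-P$. Finally, $(S^*(Y-\tilde Y))_i=\E_iR_{i+D-1}$ for $i<N-D$, so $\|S^*(Y-\tilde Y)\|^2\le hL_1$.
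\end{proof}

We regard random variables as functions of the increments $w=(w_0,\dots,w_{N-1})$, defined almost everywhere. For $e\in\R^d$, let $\delta_{j,e}$ be the difference produced by replacing $w_j$ with $w_j+e$, and let $\delta^2_{j,e}=\delta_{j,e}+\delta_{j,-e}$. For $K\ge1$, an adapted sequence $V$ is \emph{$K$-regular} if, for all $i,j,e$,
\[
|V_i|_2\le K,\qquad|\delta_{j,e}V_i|\le K|e|,\qquad|\delta^2_{j,e}V_i|\le K^2|e|^2\quad\text{a.s.}
\]
Convex combinations preserve $K$-regularity. So does $S^*$, because $\delta_{j,e}\E_i$ equals $\E_i\delta_{j,e}$ for $j<i$ and vanishes for $j\ge i$.

\begin{Lemma}\label{reg}
The sequence $(P^h_i)_{i\le N}$ is $C$-regular. Under \eqref{mono}, if $\bar U$ is $K$-regular, then $(\Y(\bar U)_i)_{i\le N}$ is $CK$-regular.
\end{Lemma}

\begin{proof}
Let $\iota=1$ and $K=1$ in the first case, and $\iota=0$ in the second. In both cases $P=\nabla\Phi(B\alpha)$ with $\alpha=-P+\iota\rho S^*P+(1-\iota)\rho\bar U$. The $L^2$ bound follows from \eqref{bounds} and, when $\iota=0$, from the Lipschitz continuity of $\Y$.

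Fix $j$ and $e$, and let $(x,p)$ be the first or the second differences of $(X,P)$. They vanish for $i\le j$. Laws and means are deterministic, so they are unaffected by the shift. For $j<i<N$ we obtain
\begin{equation}\label{lin}
\begin{gathered}
x_{i+1}=(1+ha_i)x_i+h(\beta_i-\rho\beta_{i-D}+s_i),\qquad \beta_i=-p_i+\iota\rho\,\E_i[p_{i+D}]\one_{i<N-D},\\
p_i=\E_i\lambda_{i+1},\qquad\lambda_i=(1+ha_i)p_i+h(Q_ix_i+r_i),\qquad\lambda_N=p_N=Q_Nx_N+r_N .
\end{gathered}
\end{equation}
Here $\beta_i=0$ for $i\le j$, the matrices $Q_i$ are symmetric with $0\le Q_i\le CI$, and $s$ is $(1-\iota)\rho B$ applied to the corresponding difference of $\bar U$. We claim that
\begin{equation}\label{claim}
|x_{j+1}|,|s_i|,|r_i|\le\kappa\ \text{ a.s. for all }i\quad\Longrightarrow\quad|x_i|+|p_i|\le C\kappa\ \text{ a.s. for all }i .
\end{equation}

The claim implies the lemma. For first differences, $x_{j+1}=\sigma e$, $r=0$, and $Q_i$ is an average of $\partial_xf_1$ (of $\partial_xg_1$ if $i=N$) along a segment. So we may take $\kappa=CK|e|$. For second differences, $x_{j+1}=0$, and $Q_i$ is the same derivative evaluated at $X_i$. By (H2.3), $|r_i|\le C(|\delta_{j,e}X_i|^2+|\delta_{j,-e}X_i|^2)$, so we may take $\kappa=CK^2|e|^2$.

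To prove \eqref{claim}, fix $j<l<N$ and set
\[
M=\kappa+|x_l|+h\sum_{i<l}|\beta_i|,\qquad \Pi^2=\max_{l\le i\le N}\E_l|p_i|^2,\qquad
\mathcal Q=\E_l\Big[x_N\cdot Q_Nx_N+h\sum_{l<i<N}x_i\cdot Q_ix_i\Big].
\]
These quantities are a.s. finite, since shifting $w_j$ preserves null sets and commutes with $\E_l$. The backward equation and the inequality $|Q_ix|^2\le Cx\cdot Q_ix$ give $\Pi^2\le C(\mathcal Q+\kappa^2)$. The forward equation gives $\E_l|x_i|^2\le C(M+\Pi)^2$ for $i\ge l$. Since $x_{i+1}$ is $\G_i$-measurable, summation by parts yields
\[
\mathcal Q+\E_l\Big[r_N\cdot x_N+h\sum_{l<i<N}r_i\cdot x_i\Big]=(1+ha_l)p_l\cdot x_l+h\,\E_l\sum_{i=l}^{N-1}p_i\cdot(\beta_i-\rho\beta_{i-D}+s_i).
\]
On the right, consider the part
\[
\E_l\sum_{i=l}^{N-1}p_i\cdot(\beta_i-\rho\beta_{i-D}\one_{i-D\ge l}).
\]
For $\iota=0$ it is nonpositive by \eqref{mono}. For $\iota=1$ it equals $-\E_l\sum_{i\ge l}|\beta_i|^2$. The remaining terms of the identity, other than $\mathcal Q$, are bounded by $CM(M+\Pi)$. Hence $\Pi^2\le CM(M+\Pi)$, and so $|p_l|+|\beta_l|\le C\Pi\le CM$.

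The forward equation also gives $|x_l|\le C\kappa+Ch\sum_{i<l}|\beta_i|$, including for $l=N$. Gronwall's lemma now yields $|\beta_l|\le C\kappa$, and \eqref{claim} follows.
\end{proof}

The next lemma contains the use of memory.

\begin{Lemma}\label{spread}
Let $P$ solve \eqref{frozen} with $\bar U\in\HH_0$ in place of $U$, and suppose that $P$ and $\bar U$ are $K$-regular. For every $U\in\HH_0$ there is $(Y,Z)$ such that
\[
\|Y-P\|^2\le C\big(K^4h+\|U-\bar U\|^2\big),\qquad L_1(Y,Z;U)\le Ch\big(K^4h\log(1/h)+\|U-\bar U\|^2\big).
\]
\end{Lemma}

\begin{proof}
Let $\bar X$ and $H$ be associated with the control $-P+\rho\bar U$. Put $Z_i=h^{-1}\E_i[P_{i+1}\Delta W_i^\top]$ and
\[
\nu_i=P_{i+1}-\E_iP_{i+1}-Z_i\Delta W_i .
\]
The $\nu_i$ are martingale differences. Given $\G_i$, the variable $\nu_i$ is the error of the best affine approximation of $P_{i+1}$ in $w_i$. The bound on second differences shows that the distributional Hessian of $P_{i+1}$ in $w_i$ is bounded by $CK^2$. Taylor's formula therefore gives $|\nu_i|_2\le CK^2h$.

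Let $\Gamma_i=\prod_{l=i+1}^{N-1}(I+hA_l)$ and $\gamma_i=\prod_{l=i+1}^{N-1}(1+ha_l)$, with empty products equal to one. The operators $\Gamma_i^{\pm1}$ are bounded, change by $O(h)$ in one step, and preserve measurability. On centered variables, $\Gamma_i$ is multiplication by $\gamma_i$. Adding $u$ to the control changes $X_N$ by
\begin{equation}\label{Theta}
\Theta u=h\sum_{i<N}\big(\Gamma_i-\rho\Gamma_{i+D}\one_{i<N-D}\big)u_i .
\end{equation}

\emph{Storing the errors.} Let $\varphi(s)=(1-s)(1-3s)$, so that $\varphi(0)=1$, $\varphi(1)=0$ and $\int_0^1\varphi=0$. For $j<N$ and $j\le i\le N$, define
\[
\phi_{j,i}=\frac{\gamma_j}{\gamma_i}\,\varphi\Big(\frac{i-j}{N-j}\Big),\qquad\xi_i=\sum_{j<i}\phi_{j,i}\nu_j .
\]
Then $\xi$ is adapted, $\xi_N=0$ and $|\xi_i|_2^2\le CK^4h$. We have
\[
\nu_i-\xi_{i+1}+\xi_i=\sum_{j\le i}(\phi_{j,i}-\phi_{j,i+1})\nu_j,\qquad|\phi_{j,i}-\phi_{j,i+1}|\le \frac C{N-j}.
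\]
By orthogonality,
\begin{equation}\label{log}
\sum_{i<N}|\nu_i-\xi_{i+1}+\xi_i|_2^2\le C\sum_{j<N}\frac{|\nu_j|_2^2}{N-j}\le CK^4h^2\log(1/h).
\end{equation}

\emph{Restoring the terminal state.} Subtracting $\xi$ from $P$ changes the control, and hence the terminal condition. Split $\xi=\xi'+\xi''$ according to whether $j<N-D$ or $j\ge N-D$. Then
\[
\Theta\xi''=h\sum_{j\ge N-D}\gamma_j\nu_j\sum_{j<i<N}\varphi\Big(\frac{i-j}{N-j}\Big).
\]
The inner sums are bounded because $\int_0^1\varphi=0$. Hence $|\Theta\xi''|_2^2\le CK^4h^3$.

The variable $\zeta=\Theta(\xi'+\rho(U-\bar U))$ is $\G_{N-D}$-measurable, and $|\zeta|_2^2\le C\omega$ with $\omega=K^4h+\|U-\bar U\|^2$. Let $\psi_i$ be proportional to $(t_i-T+\tau)^+(T-t_i)$, with $h\sum_i\psi_i=1$, and put $\chi_i=\psi_i\Gamma_i^{-1}\zeta$. Then $\chi$ is adapted, $\chi_N=0$, $\Theta\chi=\zeta$ and $|\chi_{i+1}-\chi_i|_2^2\le Ch^2\omega$.

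\emph{Estimating the loss.} Take $Y=P-\xi+\chi$. Then $\|Y-P\|^2+\max_i|X_i-\bar X_i|_2^2\le C\omega$. Moreover $X_N-\bar X_N=\Theta\xi''$ and $Y_N=\nabla G(\bar X_N)$, so $|R_N|_2^2\le CK^4h^3$. For $i<N$, \eqref{adj} gives
\begin{multline*}
R_i=(\nu_i-\xi_{i+1}+\xi_i)+(\chi_{i+1}-\chi_i)+h(H_i-\E_iH_{i+1})\\
+h\big(A_i(Y_i-P_i)+\nabla F(X_i)-\nabla F(\bar X_i)\big).
\end{multline*}
We sum the squared norms over $i$. The first term is covered by \eqref{log}. The third contributes at most $CK^2h^2$ by \eqref{bounds}, and the other two at most $Ch\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
Let $P=\nabla\Phi(B\alpha)$. Strong convexity and Lemma \ref{resid} give
\[
\|\alpha-\alpha^h\|\le\|\nabla J_h(\alpha)\|=\|P-Y+\rho(U-S^*P)\|\le C\big(\sqrt{\mathcal E}+h+h\|\alpha-\alpha^h\|\big).
\]
We absorb the last term and apply Lemma \ref{disc} to obtain (i). For (ii), Lemma \ref{reg} allows us to apply Lemma \ref{spread} with $U=\bar U=U^h$, $P=P^h$ and $K=C$. It remains to note that $\|U^h-S^*\tilde Y\|\le\|P^h-Y\|+\sqrt{hL_1}$.
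\end{proof}

\begin{Remark}
The effect of memory can be seen in an uncontrolled example, outside our class of models. Take $d=T=1$, no driver, and terminal value $W_1^2$. For each $j$, the components of $R_j,\dots,R_N$ along $\Delta W_j^2-h$ must add up to $\Delta W_j^2-h$. Over path-dependent $Y$, the minimum is reached by equal shares and is $\sum_{j<N}2h^2/(N-j+1)\sim2h^2\log(1/h)$.

If instead $Y_i$ is a function of $W_{t_i}$, let $c_i$ be the coefficient of $W_{t_i}^2-t_i$ in its Hermite expansion. Projecting $R_{i-1}$ on $\Delta W_{i-1}^2-h$ gives $L_1\ge2h^2\sum_{i\ge1}c_i^2$. Convergence to the solution $W_t^2+1-t$ thus forces $\liminf L_1/h\ge2$. But the wrong candidate $Y_i=1+t_i(W_{t_i}^2-t_i)$ achieves $L_1/h\to4/3$. This is the bias described in \cite{PT}.
\end{Remark}

\section{Convergence of the Training Rounds}\label{secconv}

We first rewrite the threshold \eqref{etastar}. The matrix appearing there is the Kac-Murdock-Szeg\H{o} matrix, and
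\[
B_n^{-1}+B_n^{-\top}=I+(\rho^{|i-j|})_{i,j\le n}.
\]
Substituting $y=B_n^\top v$ in the associated quadratic form gives, for $\eta>0$,
\begin{equation}\label{crit}
\eta\le\eta^*\iff 2\,v\cdot B_nv\ge\eta|B_n^\top v|^2\ \text{ for all }v\in\R^n\iff\|I-\eta B_n\|\le1 .
\end{equation}
In particular, $\eta^*\ge1$ if and only if $\rho\le1$, and $\eta^*>0$ if and only if \eqref{mono} is strict. For $n=3$ and $\rho\ge1$, the least eigenvalue in \eqref{etastar} is $1-\rho^2$, with eigenvector $(1,0,-1)$. This proves the description of the regimes in the introduction.

\begin{Theorem}\label{conv}
Assume (H2.1)--(H2.3), and let $\eta\in(0,1]$ satisfy $\eta\le\eta^*$. There are $C$ and $q\in(0,1)$ such that the following hold for all small $h$ and all $k\ge0$.
\begin{enumerate}[label=(\roman*)]
\item For any sequence of rounds, put $\epsilon_j=L_1(Y^j,Z^j;U^j)/h+\|\hat U^j-S^*\tilde Y^j\|^2$. Then
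\[
\|\alpha^k-\alpha^*\|^2\le C\Big(q^k+h+\sum_{j\le k}q^{k-j}\epsilon_j\Big).
\]
\item Every $\eps$-run satisfies
\[
\|\alpha^k-\alpha^*\|^2\le Cq^k+C^{k+1}\big(h\log(1/h)+\eps\big).
\]
\end{enumerate}
\end{Theorem}

By (ii), the error tends to zero if first $h,\eps\to0$ and then $k\to\infty$. Also, for $\eps\le h$, stopping after a suitable multiple of $\log(1/h)$ rounds gives an error $O(h^c)$ for some $c>0$. The proof rests on a descent property of the dual functional.

\begin{Lemma}\label{dual}
Under the hypotheses of Theorem \ref{conv}, there are $C$ and $q\in(0,1)$, independent of $h$, such that every sequence $U^{k+1}=(1-\eta)U^k+\eta S^*\Y(U^k)+e^k$ in $\HH$ satisfies
\[
\|U^k-U^h\|^2\le C\Big(q^k\|U^0-U^h\|^2+\sum_{j<k}q^{k-j}\|e^j\|^2\Big).
\]
\end{Lemma}

\begin{proof}
For $n'\le n$, the matrix $I-\eta B_{n'}$ is a submatrix of $I-\eta B_n$. By \eqref{crit}, $I-\eta B$ is therefore a contraction of $\HH$, and so is its adjoint. That is,
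\begin{equation}\label{key}
2\langle Bw,w\rangle\ge\eta\|B^*w\|^2,\qquad w\in\HH .
\end{equation}
Let $\mathcal D(Q)=\Phi^*(Q)+\frac12\|B^*Q\|^2$. This functional is $1/L$-strongly convex. It is minimized at $P^h$, since $-BB^*P^h\in\partial\Phi^*(P^h)$. Hence $\Delta(Q):=\mathcal D(Q)-\mathcal D(P^h)\ge\|Q-P^h\|^2/(2L)$. Define
\[
Q^0=P^h,\qquad Q^{k+1}=(1-\eta)Q^k+\eta\Y(U^k),\qquad V^k=U^k-S^*Q^k .
\]
Then $\Phi^*(Q^k)<\infty$ for all $k$, $V^0=U^0-U^h$ and $V^{k+1}=(1-\eta)V^k+e^k$.

Fix $k$, and write $Q=Q^k$, $P=\Y(U^k)$, $w=P-Q$ and $r=\rho BV^k$. The frozen equation says that
\[
u:=-BB^*Q-Bw+r\in\partial\Phi^*(P).
\]
By strong convexity, $\Phi^*(P)\le\Phi^*(Q)+\langle u,w\rangle-\|w\|^2/(2L)$. We have $Q^{k+1}=Q+\eta w$. Using the convexity of $\Phi^*$ and expanding the quadratic term, we get
\begin{align}
\Delta(Q^{k+1})-\Delta(Q)&\le-\frac\eta2\big(2\langle Bw,w\rangle-\eta\|B^*w\|^2\big)-\frac{\eta}{2L}\|w\|^2+\eta\langle r,w\rangle\notag\\
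&\le-\frac{\eta}{4L}\|w\|^2+\eta L\|r\|^2,\label{d1}
\end{align}
where the second inequality uses \eqref{key}.

Next, $u+BB^*P=-\rho BS^*w+r$ belongs to $\partial\mathcal D(P)$. With $b=\rho(1+\rho)$, strong convexity gives $\Delta(P)\le L(b^2\|w\|^2+\|r\|^2)$. Therefore
\begin{equation}\label{d2}
\Delta(Q^{k+1})\le(1-\eta)\Delta(Q)+\eta L\big(b^2\|w\|^2+\|r\|^2\big).
\end{equation}
Adding $4L^2b^2$ times \eqref{d1} to \eqref{d2} eliminates $w$ and leaves
\[
\Delta(Q^{k+1})\le q_0\Delta(Q^k)+\eta Lb^2\|V^k\|^2,\qquad q_0=1-\frac{\eta}{1+4L^2b^2}.
\]
We also have $\|V^{k+1}\|^2\le(1-\eta)\|V^k\|^2+\|e^k\|^2/\eta$, and $1-\eta\le q_0$. Since $\Delta(Q^0)=0$ and $U^k-U^h=S^*(Q^k-P^h)+V^k$, the lemma follows for any $q\in(q_0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Put $z_k=\|U^k-U^h\|^2$ and
\[
d_k=\|Y^k-\Y(U^k)\|+\|\hat U^k-S^*\Y(U^k)\| .
\]
Lemma \ref{resid} and \eqref{stab} with $u=B\alpha^k$ give $d_k\le C(\sqrt{\epsilon_k}+h(1+\|\alpha^k\|))$. As $\Y$ is Lipschitz, $\|\alpha^k-\alpha^h\|\le d_k+C\sqrt{z_k}$. For small $h$, we conclude that
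\begin{equation}\label{dk}
d_k^2\le C(\epsilon_k+h^2+h^2z_k).
\end{equation}
By \eqref{update}, Lemma \ref{dual} applies with $\|e^k\|\le d_k$, so
\[
z_k\le Cq^k+C\sum_{j<k}q^{k-j}(\epsilon_j+h^2+h^2z_j).
\]
Gronwall's lemma, applied to $q^{-k}z_k$, removes the terms $h^2z_j$ at the price of replacing $q$ by $q(1+Ch^2)\le(1+q)/2$. Together with \eqref{dk} and Lemma \ref{disc}, this proves (i).

For (ii), let $\bar U^0=0$ and $\bar U^{k+1}=(1-\eta)\bar U^k+\eta S^*\Y(\bar U^k)$. This sequence is bounded by Lemma \ref{dual}. By Lemma \ref{reg} and induction, $\bar U^k$ and $\Y(\bar U^k)$ are $C^{k+1}$-regular. Put $y_k=\|U^k-\bar U^k\|^2$, so that $y_0=0$ and $z_k\le2y_k+C$. Lemma \ref{spread} and the definition of an $\eps$-run give, after enlarging $C$,
\[
\epsilon_k\le Cy_k+C^{k+1}h\log(1/h)+2\eps .
\]
By \eqref{dk}, $y_{k+1}\le C(y_k+d_k^2)\le C(y_k+\epsilon_k+h^2)$. Induction gives $\epsilon_k\le C^{k+1}(h\log(1/h)+\eps)$ for a larger $C$, and (ii) follows from (i).
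\end{proof}

\begin{Remark}
The factor $C^{k+1}$ disappears if one is willing to change the first loss to
\[
L_1'=\sum_{i<N}|\E_iR_i|_2^2+|R_N|_2^2,
\]
which can be estimated by double sampling as in \cite{Baird}. The proof of Lemma \ref{resid} uses only these conditional expectations. Also, the choice $Y=\Y(U)$ gives $L_1'\le Ch^2(1+\|U\|^2)$ by \eqref{bounds}. The proof of (i) then yields $\|\alpha^k-\alpha^*\|^2\le C(q^k+h+\eps)$ for all $k$. For $L_1$ itself, Theorem \ref{late} shows that an exponential factor is unavoidable.
\end{Remark}

\section{Divergence and Instability Results}\label{secdiv}

In this section $d=1$, $\bar a=0$ and $f=0$, and $m$ denotes the mean of $\mu$. We put
\[
b^h_i=\gamma_i-\rho\gamma_{i+D}\one_{i<N-D},\qquad\ell(u)=h\sum_{i<N}b_i^h\,\E u_i ,
\]
with $\gamma_i$ as in \eqref{Theta}. Then $\E X_N=\gamma_{-1}x_0+\ell(\alpha)$.

\subsection{Necessity of the Criterion}

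\begin{Theorem}\label{div}
Let $\eta\in(0,1]$ satisfy $\eta>\eta^*$. There are a model with $g=\frac c2m^2$, and constants $c_0>0$, $r>1$, with the following property. For all small $h$, there is a unique $0$-run, it has $L_1=0$ in every round, and $\|\alpha^k\|\ge c_0r^k-C$.
\end{Theorem}

\begin{proof}
For $v\in L^2(0,T)$, put
\[
b(t)=v(t)-\rho v(t+\tau)\one_{t<T-\tau},\qquad I_1=\int_0^Tbv\,dt,\qquad I_2=\int_0^Tb^2dt .
\]
The matrix $I-\eta B_n^\top$ has nonnegative entries and, by \eqref{crit}, norm greater than one. Its norm is thus attained at a vector $\mathsf v$ with nonnegative entries, and $2\mathsf v\cdot B_n\mathsf v<\eta|B_n^\top\mathsf v|^2$. Let $v=\mathsf v_j$ on $[(j-1)\tau,\,T-(n-j)\tau)$ for $j=1,\dots,n$, and $v=0$ elsewhere. Then $2I_1<\eta I_2$. This condition is homogeneous and open in $L^2$, so it also holds for a smooth positive $v$ with $v(T)=1$. Fix such a $v$, and take $a=-\dot v/v$ and $x_0=1$.

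Let $v_i^h=\prod_{l=i}^{N-1}(1-ha_l)^{-1}$, $I_1^h=\ell(v^h)$ and $I_2^h=\ell(B^*v^h)$. As $h\to0$, both $v_i^h$ and $\gamma_i$ approximate $v(t_i)$ uniformly. Hence $I^h_1\to I_1$ and $I^h_2\to I_2>0$. The residuals are
\begin{equation}\label{res}
R_i=Y_{i+1}-(1-ha_i)Y_i-Z_i\Delta W_i,\qquad R_N=c\big(\gamma_{-1}-\ell(Y)+\rho\ell(U)\big)-Y_N .
\end{equation}
If they all vanish, $Y_N$ is a constant $p$, and backward induction gives $Y=pv^h$ and $Z=0$. So $L_1=0$ holds exactly when $Y=pv^h$, $Z=0$ and
\[
p\,(1+cI_1^h)=c\big(\gamma_{-1}+\rho\ell(U)\big).
\]
We will choose $c$ with $1+cI_1\ne0$, which makes the $0$-run unique for small $h$. Let $p_k$ be the value of $p$ in round $k$. Since $\hat U^k=p_kS^*v^h$ and $\rho\ell(S^*v^h)=I_1^h-I_2^h$, we find
\begin{equation}\label{lam}
p_{k+1}=(1-\eta+\eta\lambda)p_k+\eta p_0,\qquad\lambda=\frac{c(I_1^h-I_2^h)}{1+cI_1^h}=1-\frac{1+cI_2^h}{1+cI_1^h}.
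\end{equation}

If $I_1\ge0$, choose $c$ so large that $\eta(1+cI_2)>2(1+cI_1)$. The multiplier $1-\eta+\eta\lambda$ then has a limit below $-1$. If $I_1<0$, choose $c$ with $1+cI_1<0$. The limit is then above $1$.

The initial value $p_0$ differs from the fixed point $p_0/(1-\lambda)$ by $-\lambda p_0/(1-\lambda)$. This difference has a nonzero limit, because $I_1<I_2$. Thus $|p_k|$ grows geometrically, uniformly in small $h$. Finally, $|p_k|=c|\E X_N|\le C(1+\|\alpha^k\|)$.
\end{proof}

\subsection{Instability of Simultaneous Gradient Descent}

We now drop the separation between the two training steps, and allow finite networks.

\begin{Theorem}\label{gd}
Let $\rho\cos\frac\pi{n+1}>1$. There is a model for which the following holds for all small $h$. Let $\theta_1\mapsto(Y,Z)$ and $\theta_2\mapsto U$ be $C^2$ maps from finite-dimensional spaces into $L^2$. Suppose that the parameters include a free additive constant in each $Y_i$, $i\le N$, and in each $U_i$, $i<N-D$. Then, at every point where $L_1=L_2=0$ and for all $\eta_1,\eta_2>0$, the Jacobian of
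\[
(\theta_1,\theta_2)\longmapsto\big(\theta_1-\eta_1\nabla_{\theta_1}L_1,\ \theta_2-\eta_2\nabla_{\theta_2}L_2\big)
\]
has a real eigenvalue greater than one. If $\rho(T-\tau)>T$, the model can be chosen with $a=0$, and one output bias for $Y$ and one for $U$, common to all times, suffice.
\end{Theorem}

\begin{proof}
The vector $\mathsf v_j=\sin\frac{j\pi}{n+1}$ satisfies $\mathsf v\cdot B_n\mathsf v<0$. The preceding construction therefore gives a model with $I_1<0$ and $1+cI_1<0$. For small $h$, we have $\lambda>1$ in \eqref{lam}. If $\rho(T-\tau)>T$, the choice $v=1$ already gives $I_1<0$.

At the given point, let $\mathsf M$ and $\mathsf T$ be the derivatives of $R$ and $S^*\tilde Y$ in $\theta_1$, and let $\mathsf U$ be the derivative of $U$ in $\theta_2$. Let $\mathbf e=(0,\dots,0,1)$, $\kappa_1=2\eta_1$ and $\kappa_2=2\eta_2/h$. In this model, $\tilde Y$ does not depend on $U$. Since all residuals vanish, \eqref{res} shows that $(\vartheta_1,\vartheta_2)\ne0$ is an eigenvector with eigenvalue $1+z$ if and only if
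\[
z\vartheta_1=-\kappa_1\mathsf M^*\big(\mathsf M\vartheta_1+c\rho\,\ell(\mathsf U\vartheta_2)\mathbf e\big),\qquad z\vartheta_2=-\kappa_2\mathsf U^*\big(\mathsf U\vartheta_2-\mathsf T\vartheta_1\big).
\]
For $z>0$, define
\[
\vartheta_1(z)=-c\rho\,(z/\kappa_1+\mathsf M^*\mathsf M)^{-1}\mathsf M^*\mathbf e,\qquad\vartheta_2(z)=(z/\kappa_2+\mathsf U^*\mathsf U)^{-1}\mathsf U^*\mathsf T\vartheta_1(z).
\]
It suffices to find $z>0$ at which the continuous function $\chi(z)=\ell(\mathsf U\vartheta_2(z))$ equals one. Clearly $\chi(z)\to0$ as $z\to\infty$.

The biases can produce the variation $(v^h,0)$ of $(Y,Z)$, which changes $R$ by $-(1+cI_1^h)\mathbf e$. So $\mathbf e$ lies in the range of $\mathsf M$. As $z\to0$, the vector $\vartheta_1(z)$ therefore converges to a solution of $\mathsf M\vartheta_1=-c\rho\mathbf e$. By the backward induction following \eqref{res}, the corresponding variation of $(Y,Z)$ is $\frac{c\rho}{1+cI_1^h}(v^h,0)$. Hence $\mathsf T\vartheta_1=\frac{c\rho}{1+cI_1^h}S^*v^h$.

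The biases of $U$ place this vector in the range of $\mathsf U$. Moreover, $\mathsf U(z/\kappa_2+\mathsf U^*\mathsf U)^{-1}\mathsf U^*$ converges to the projection on that range. Thus $\chi(0+)=\lambda>1$, and the intermediate value theorem gives the required $z$. When $v=1$, the sequence $v^h$ is constant, so only biases common to all times have been used.
\end{proof}

\subsection{Divergence at a Fixed Time Step}

The frozen equation approximates the minimization of $L_1$ well only when $U$ is close to a regular process. The last result shows that an irregular perturbation can grow, even in the first regime.

\begin{Theorem}\label{late}
Let $\rho=\tau=1$, $a=\frac12$, $x_0=0$ and $g=\frac12(x-m)^2$, and let $T$ be a sufficiently large integer. For all small $h$, all $\eta\in(0,1]$ and all $\eps>0$, there is an $\eps$-run along which $\|\alpha^k\|$ grows exponentially. The growth rate is bounded below uniformly in small $h$ and in $\eps$.
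\end{Theorem}

\begin{proof}
Let $\zeta=(\Delta W_0^2-h)/(\sqrt2h)$, $y_i=\E[Y_i\zeta]$ and $u_i=\E[U_i\zeta]$. Then $y_0=u_0=0$. The variable $\zeta$ is orthogonal to constants, to every $\Delta W_i$ and to every $Z_i\Delta W_i$. Hence $L_1$ is the sum of a term that does not involve $(y,u)$ and of
\[
\sum_{j<N}r_j^2+\big(y_N+\ell(y)-\ell(u)\big)^2,\qquad r_j=y_{j+1}-(1-h/2)y_j .
\]
In each round, we minimize this part exactly and the other part within tolerance.

Write $y_N+\ell(y)=\sum_j\kappa_jr_j$, where
\[
\kappa_j=(1-h/2)^{N-1-j}+h\sum_{j<i<N}(1-h/2)^{i-1-j}b_i^h>0 .
\]
The minimizer is $r_j=\kappa_j\ell(u)/(1+\sum_i\kappa_i^2)$. Exact regression gives $\hat u_i=(1-h/2)y_{i+D-1}$ for $1\le i<N-D$. Consequently $\ell(\hat u)=\lambda_h\ell(u)$ for a constant $\lambda_h$. As $h\to0$, convergence of Riemann sums gives
\[
\lambda_h\longrightarrow\frac{\int_0^T\kappa(s)\tilde\kappa(s)\,ds}{\int_0^T\kappa(s)^2ds},
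\]
where, with $b(t)=e^{(T-t)/2}(1-e^{-1/2}\one_{t<T-1})$,
\[
\kappa(s)=e^{-(T-s)/2}+\int_s^Te^{-(t-s)/2}b(t)\,dt,\qquad\tilde\kappa(s)=\int_{s\vee1}^Te^{-(t-s)/2}b(t-1)\,dt .
\]
Divide both functions by $e^{T/2}(1-e^{-1/2})$ and extend them by zero. As $T\to\infty$, they converge in $L^2(0,\infty)$ to $e^{-s/2}$ and $e^{-|s-1|/2}$. The ratio therefore tends to $2/\sqrt e>1.2$. Fix $T$ so large that $\lambda_h>1.1$ for all small $h$.

Perturb the first regression within tolerance so that $\ell(u^1)\ne0$, and regress exactly afterwards. Then $\ell(u^k)=(1-\eta+\eta\lambda_h)^{k-1}\ell(u^1)$. In each round,
\[
\E[X_N\zeta]=\ell(u)-\ell(y)=y_N+\frac{\ell(u)}{1+\sum_i\kappa_i^2}.
\]
This is a fixed positive multiple of $\ell(u)$, since all $\kappa_j$ are positive. As $|\E[X_N\zeta]|\le C\|\alpha^k\|$, the controls grow at least by the factor $1+\eta/10$ per round, up to a multiplicative constant.
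\end{proof}

\end{document}
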